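\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mx}{\mathbf x}
\newcommand{\my}{\mathbf y}
\newcommand{\mw}{\mathbf w}
\newcommand{\ms}{\mathbf s}
\newcommand{\mg}{\mathbf g}
\newcommand{\mZ}{\mathbf Z}
\newcommand{\mI}{\mathbf I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\Ln}{\widehat{\mathcal L}_n}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dd}{\,\mathrm d}

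\title{A Short Proof of the KL Guarantee for\\Fully Discrete Conditional Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zhu (2026) on conditional diffusion models trained on $n$ pairs and run for finitely many steps. The target density is a Gaussian times a positive $\beta$-H\"older factor, with $\beta>0$ arbitrary. The theorem bounds the averaged Kullback--Leibler (KL) divergence between the unsmoothed target and the sampler's output by $\widetilde O(n^{-2\beta/(d_x+d_y+2\beta)})$, whether or not the sampler stops early; $d_x$ and $d_y$ are the dimensions of the observation and the covariate. Our proof regards the early-stopped sampler as a full sampler on a translated time grid, so that one Gaussian likelihood computation covers both outputs. It uses no stochastic calculus, no lower bound on the generated density, and no truncation of the training loss. Beyond textbook facts, its only input is the approximation theorem that specifies the network class. We recover the rate, the logarithmic exponent, and the step count, with a smaller failure probability.
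\end{abstract}

\section{Introduction}

A diffusion model turns Gaussian noise into data through a sequence of small denoising updates \citep{sohl,ho}. Each update calls a network that has been fitted to the score of a noised version of the data \citep{vincent}. In a conditional model, the network also receives a covariate. The output is therefore affected both by the size of the training set and by the length of the updates. \citet{zhu} recently showed that, for smooth conditional densities, a suitable finite grid retains the nonparametric rate in KL divergence. In this work, we prove that theorem by a shorter and more elementary argument.

\subsection{Prior Art}

\paragraph{Statistical Theory of Score Matching.}
Rates for neural score estimators were developed by \citet{oko} and, in the conditional case, by \citet{fu}. Fast rates come from bounding the variance of the excess loss in terms of its mean \citep{yakovlev,stephanovitch}. \citet{zhu} obtains such a bound on the sampling grid by Cauchy--Schwarz, after truncating the loss. We apply the same inequality to a pair of networks, for which truncation is unnecessary. The rest of our statistical argument is classical: an exponential moment and a union bound, as in \citet{barron}, over a net obtained by rounding weights, as in \citet{schmidt}.

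\paragraph{Guarantees for the Generated Distribution.}
\citet{fu}, \citet{tang}, and \citet{tian} study conditional generation in continuous time. \citet{huang} and \citet{gao} treat discretized unconditional samplers and compare them with the original target in total variation (TV). The theorem considered here is Theorem~8 of \citet{zhu}, whose proof is the only one we know. We retain three of its elementary observations: the Gaussian-factor formula for the noised density, differentiation of the Gaussian kernel in that formula, and boundedness of the ratio of two nearby noised densities on a large ball.

\paragraph{Discrete-Time Analysis of Samplers.}
Many KL analyses compare two continuous-time diffusions \citep{chen,benton,conforti}. One can instead compare two Markov chains through the variational bound of \citet{sohl}. \citet{reeves} evaluate this divergence exactly using the relation between mutual information and mean-square error; see also \citet{aghapour}. Our Lemma~\ref{lem:kl} adapts their approach to the exponential integrator. It relies on the classical formulas for the first two derivatives of entropy under Gaussian smoothing \citep{stam,villani}, which we rederive. Choosing an auxiliary process that ends at the desired law is the principle behind the shifted composition method of \citet{altschuler}. We do not use their composition rule, and our auxiliary process is simply the forward process with its clock translated.

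\subsection{Motivation and Challenges}

Three difficulties account for the length of the existing proof. First, an early-stopped sampler is naturally compared with a smoothed target, and KL divergence has no triangle inequality with which to remove the smoothing. \citet{zhu} overcomes this with a transfer inequality, a chi-squared smoothing estimate, and a pointwise lower bound on the generated density, derived by conditioning a Girsanov density on its endpoint. Second, the target may have no score at time zero, so the first interval is analyzed separately, with different arguments for $\beta\le1$ and $\beta>1$. Third, the true score is unbounded, which leads to a truncated loss and a localized empirical-risk inequality. This suggests the following question:

\begin{center}
\emph{Is there one elementary computation that handles both stopping rules,\\ every grid interval, and every smoothness index?}
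\end{center}

\subsection{Main Contribution}

We answer this question affirmatively and obtain the full theorem (cf.\ Theorem~\ref{thm:main}). The argument has three parts.
\begin{enumerate}
\item \emph{Early stopping as a translation of time.}
A sampler stopped at $t_1$ is a full sampler on the grid $(t_k-t_1)_{k\ge1}$ whose networks were trained at slightly later times. A short estimate bounds the cost of this mismatch (cf.\ Lemma~\ref{lem:shift}). This is the main new step. It replaces the transfer inequality, the chi-squared estimate, and the density lower bound.

\item \emph{One bound for all intervals.}
The discretization error of a step is controlled by a Taylor remainder of the entropy (cf.\ Lemma~\ref{lem:kl}). Entropy is continuous at time zero for every $\beta>0$, so the same bound applies to the first interval.

\item \emph{Learning without truncation.}
We compare the fitted network with the approximating network, and never with the true score, inside the empirical loss. Both losses are bounded, and one union bound suffices (cf.\ Theorem~\ref{thm:score}). This also removes the polynomial term from the original failure probability.
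\end{enumerate}
The estimator in the theorem is defined through the approximation result of \citet{fu}, which we quote, as does \citet{zhu}. We need none of the six further results imported by the original proof: Proposition~C.3 and Lemmas~C.4 and~D.2 of \citet{chen}, Lemma~17 of \citet{tian}, and Lemmas~B.9 and~D.8 of \citet{fu}.

\paragraph{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector, matrix, or tensor, and $\|\cdot\|_\infty$ their largest absolute value. The standard Gaussian density on $\R^{d_x}$ is $\varphi$, and $\mZ$ has density $\varphi$. Throughout,
\[
 D:=d_x+d_y,\qquad r:=\min\{2,\beta\},\qquad
 m:=\max\Bigl\{9,\frac{\beta+1}2\Bigr\},\qquad
 \epsilon_n:=n^{-\frac{2\beta}{D+2\beta}}.
\]
The positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed constants in the density model, the network class, and the grid rule. In particular, they do not depend on $n$, the time, or the covariate.

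\section{Problem Setup}

We work in the setting of \citet{zhu}. An observation $\mx_0\in\R^{d_x}$ comes with a covariate $\my$ in a compact set $\mathcal Y\subset\R^{d_y}$ and has conditional density $q_0(\cdot\mid\my)$. The law of $\my$ is arbitrary.

\subsection{Forward Process}

The forward process $(\mx_t)_{t\ge0}$ is the Ornstein--Uhlenbeck process, that is, the Markov process with transitions
\begin{equation}
 \mx_{t+h}=e^{-h}\mx_t+\sigma_h\mZ,\qquad
 \sigma_h^2:=1-e^{-2h}\asymp\min\{h,1\},
 \label{eq:forward}
\end{equation}
where $\mZ$ is independent of $\my$ and of the process up to time $t$. Write $q_t(\cdot\mid\my)$ for the conditional density of $\mx_t$. For $t>0$, its score is $\ms^0_t(\mx,\my):=\nabla_{\mx}\log q_t(\mx\mid\my)$. Differentiating the Gaussian kernel in \eqref{eq:forward} gives Tweedie's formula
\begin{equation}
 \E[\mZ\mid\mx_{t+h},\my]=-\sigma_h\,\ms^0_{t+h}(\mx_{t+h},\my).
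 \label{eq:tweedie}
\end{equation}

\subsection{Discrete Sampler}

Take a grid $0=t_0<\cdots<t_N=T$ with steps $h_k:=t_k-t_{k-1}$, and a score estimate $\widehat\ms$. The exponential integrator draws $\widehat\mx_N,\boldsymbol\xi_N,\ldots,\boldsymbol\xi_1$ independently from $\varphi$ and computes
\begin{equation}
 \widehat\mx_{k-1}:=e^{h_k}\widehat\mx_k
 +2(e^{h_k}-1)\,\widehat\ms_{t_k}(\widehat\mx_k,\my)
 +\sqrt{e^{2h_k}-1}\,\boldsymbol\xi_k,\qquad k=N,\ldots,1.
 \label{eq:sampler}
\end{equation}
Let $\widehat p_{T-t_k}(\cdot\mid\my)$ be the law of $\widehat\mx_k$ given $\my$ and $\widehat\ms$. The full sampler has output law $\widehat p_T$, and the early-stopped sampler has output law $\widehat p_{T-t_1}$. Because $\sigma_t$ increases with $t$, every grid satisfies
\begin{equation}
 \sum_{k=1}^N\frac{h_k}{\sigma_{t_k}^2}
 \le\frac{t_1}{\sigma_{t_1}^2}+\int_{t_1}^T\frac{\mathrm dt}{\sigma_t^2}
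 \lesssim1+T+|\log t_1|.
 \label{eq:grid-sum}
\end{equation}

\section{Learning the Score on the Grid}

We first specify the density model and the networks, and then bound the error of the fitted score.

\subsection{Network Approximation}

\begin{assumption}[Density model]\label{ass:density}
There are constants $\beta,B,C_1,C_2>0$ and a function $f\ge C_1$ on $\R^D$ such that
\[
 q_0(\mx\mid\my)=e^{-C_2\|\mx\|^2/2}f(\mx,\my),\qquad \mx\in\R^{d_x},\quad\my\in\mathcal Y.
\]
The function $f$ and its partial derivatives up to order $\lfloor\beta\rfloor$ are bounded by $B$. If $\beta$ is not an integer, those of order $\lfloor\beta\rfloor$ are H\"older continuous with exponent $\beta-\lfloor\beta\rfloor$ and constant $B$.
\end{assumption}

The class $\cF=\cF(M_t,W,\kappa,L,S)$ consists of the ReLU networks $(\mx,\my,t)\mapsto\ms_t(\mx,\my)\in\R^{d_x}$ that have $L$ affine layers, width at most $W$, and at most $S$ nonzero parameters, all in $[-\kappa,\kappa]$. Its members must also satisfy $\|\ms_t(\mx,\my)\|_\infty\le M_t$ for all $\mx,\my$ and all $t$ in the window below.

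\begin{lemma}[Approximation; {\citealp[Theorem~3.4]{fu}}]\label{lem:approx}
Let Assumption~\ref{ass:density} hold and let $C_-,C_+>0$. For every large $K$, there is a class $\cF$ with
\begin{equation}
 M_t\lesssim\frac{\sqrt{\log K}}{\sigma_t},\quad
 W\lesssim K\log^7K,\quad L\lesssim\log^4K,\quad
 S\lesssim K\log^9K,\quad\log\kappa\lesssim\log^4K
 \label{eq:class}
\end{equation}
and a network $\widetilde\ms\in\cF$ such that, for all $\my\in\mathcal Y$ and all $t$ in the window $[K^{-C_-},C_+\log K]$,
\[
 \E_{q_t(\cdot\mid\my)}\|\widetilde\ms_t-\ms^0_t\|^2
 \lesssim\sigma_t^{-2}K^{-2\beta/D}\log^{\beta+1}K.
\]
\end{lemma}

The cited statement has $\mathcal Y=[0,1]^{d_y}$ and runs the forward process at half our speed. To convert it, as in \citet{zhu}, divide $f$ by $\int e^{-C_2\|\mx\|^2/2}f(\mx,\my)\dd\mx$. This function of $\my$ is $\beta$-H\"older, bounded away from zero, and equal to one on $\mathcal Y$, so the quotient extends the model to a cube containing $\mathcal Y$. The affine changes of $\my$ and $t$ are then absorbed into the first layer.

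From now on, $\cF$ is any such class that satisfies \eqref{eq:class} and contains $\widetilde\ms$.

\subsection{Denoising Loss and Statistical Guarantee}

For a pair $z=(\mx_0,\my)$, the denoising loss on the grid is
\[
 \ell(z;\ms):=\sum_{k=1}^Nh_k\,\E_{\mZ}
 \bigl\|\ms_{t_k}(e^{-t_k}\mx_0+\sigma_{t_k}\mZ,\my)+\mZ/\sigma_{t_k}\bigr\|^2.
\]
Given independent copies $z^1,\ldots,z^n$ of $z$, the estimator $\widehat\ms$ is a measurable minimizer over $\cF$ of $\Ln(\ms):=n^{-1}\sum_i\ell(z^i;\ms)$. Its accuracy is measured by
\[
 \rho^2(\ms,\ms'):=\sum_{k=1}^Nh_k\,\E_{\mx_{t_k},\my}
 \|\ms_{t_k}(\mx_{t_k},\my)-\ms'_{t_k}(\mx_{t_k},\my)\|^2.
\]
By \eqref{eq:tweedie} with $t=0$ and the orthogonality property of conditional expectation,
\begin{equation}
 \E\,\ell(z;\ms)=\rho^2(\ms,\ms^0)+\E\,\ell(z;\ms^0).
 \label{eq:denoising}
\end{equation}

\begin{theorem}[Score error]\label{thm:score}
Let Assumption~\ref{ass:density} hold, let $K\asymp n^{D/(D+2\beta)}$, and let $t_1,\ldots,t_N$ lie in the window of Lemma~\ref{lem:approx}. For all large $n$, with probability at least $1-2\exp\{-n^{D/(D+2\beta)}\log^{2m-1}n\}$,
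\[
 \rho^2(\widehat\ms,\ms^0)\le C\epsilon_n\log^{2m+1}n.
\]
\end{theorem}

\paragraph{Proof Idea.}
The loss of every network is $O(\log^2n)$, however large $\mx_0$ is. An exponential-moment bound for $\ell(z;\ms)-\ell(z;\widetilde\ms)$ is therefore immediate, and we apply it over a finite net. Appendix~\ref{app:score} contains the proof.

\section{From Score Error to Sampling Error}

We prove one KL bound for full samplers and apply it to two grids.

\subsection{KL Decomposition and Time Translation}\label{sec:lemmas}

In this subsection, Assumption~\ref{ass:density} holds, and $\my$ is fixed and omitted from the notation. Let $\Phi(t):=\int q_t\log q_t$ be the negative entropy. The first lemma collects what we need to know about the target.

\begin{lemma}[Regularity of the forward process]\label{lem:regularity}
For all $t>0$, $\delta\ge0$, and $\mx\in\R^{d_x}$,
\begin{align}
 q_t(\mx)&\le Ce^{-c\|\mx\|^2},&
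 q_t(\mx)&\le Ce^{C\delta\|\mx\|^2}q_{t+\delta}(\mx),
 \label{eq:reg-density}\\
 \|\ms^0_t(\mx)\|&\le C(1+\|\mx\|)\,\sigma_t^{r/2-1},&
 \|\partial_t\ms^0_t(\mx)\|&\le C(1+\|\mx\|)\,\sigma_t^{r-3},
 \label{eq:reg-score}\\
 \Phi'(t)&=d_x-\E_{q_t}\|\ms^0_t\|^2,&
 \Phi''(t)&\le C\sigma_t^{2r-4}.
 \label{eq:reg-entropy}
\end{align}
Moreover, $\Phi$ is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$.
\end{lemma}

The second lemma allows the sampler to use arbitrary bounded vector fields. Its grid starts at a general index $j$, so that it applies to both stopping rules without relabeling.

\begin{lemma}[KL decomposition]\label{lem:kl}
Let $0=\tau_j<\cdots<\tau_N$ have steps $h_k=\tau_k-\tau_{k-1}\le1$, with $\tau_N\ge1$. Run \eqref{eq:sampler} for $k=N,\ldots,j+1$ with bounded measurable fields $\mg_k$ in place of $\widehat\ms_{t_k}$, and let $p$ be the law of $\widehat\mx_j$. Then
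\[
 \KL(q_0\|p)\le
 \underbrace{Ce^{-2\tau_N}}_{\textup{initialization}}
 +\underbrace{2\sum_{k>j}h_k\,\E_{q_{\tau_k}}\|\mg_k-\ms^0_{\tau_k}\|^2}_{\textup{score error}}
 +\underbrace{C\sum_{k>j}\int_{\tau_{k-1}}^{\tau_k}(t-\tau_{k-1})\,\sigma_t^{2r-4}\dd t}_{\textup{discretization}}.
\]
\end{lemma}

The early-stopped sampler is the case $j=1$, $\tau_k=t_k-t_1$, and $\mg_k=\widehat\ms_{t_k}$. Lemma~\ref{lem:kl} then measures the error of $\widehat\ms_{t_k}$ at time $t_k-t_1$, whereas training controls it at time $t_k$. The third lemma connects the two, without any continuity assumption on the network.

\begin{lemma}[Time translation]\label{lem:shift}
Let $t>0$, $0\le\delta\le1$, and $M_*\ge1$. If $\mg$ is measurable and $\|\mg\|\le M_*/\sigma_t$ everywhere, then
\[
 \E_{q_t}\|\mg-\ms^0_t\|^2
 \lesssim\E_{q_{t+\delta}}\|\mg-\ms^0_{t+\delta}\|^2+\frac{M_*^2\,\delta^r}{\sigma_t^2}.
\]
\end{lemma}

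The three lemmas are proved in Appendices~\ref{app:regularity}--\ref{app:shift}.

\paragraph{The sampling grid.}
We use the geometric--linear grid of \citet{chen} with the calibration of \citet{zhu}. Fix any $c_0>0$ and put
\[
 t_1:=\epsilon_n^{1/r},\qquad c_n:=c_0\epsilon_n,\qquad T:=\log(1/\epsilon_n).
\]
Until $T$ is reached, define
\begin{equation}
 t_k:=\begin{cases}
 \min\{T,\,t_{k-1}/(1-c_n)\},&t_{k-1}<1-c_n,\\
 \min\{T,\,t_{k-1}+c_n\},&t_{k-1}\ge1-c_n.
 \end{cases}
 \label{eq:grid}
\end{equation}

\begin{proposition}[Sampling error on the grid]\label{prop:sampling}
Let Assumption~\ref{ass:density} hold and use the grid \eqref{eq:grid}. Suppose that $\widehat\ms$ is measurable and $\|\widehat\ms_{t_k}\|\lesssim\sqrt{\log n}/\sigma_{t_k}$ everywhere, for $k=1,\ldots,N$. For all large $n$ and $j\in\{0,1\}$,
\[
 \E_{\my}\KL(q_0\|\widehat p_{T-t_j})\lesssim\rho^2(\widehat\ms,\ms^0)+\epsilon_n\log^2n.
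\]
\end{proposition}

\paragraph{Proof Idea.}
Apply Lemma~\ref{lem:kl} with $\tau_k=t_k-t_j$ and Lemma~\ref{lem:shift} with $\delta=t_j$. The resulting sums are evaluated in Appendix~\ref{app:sampling}.

\subsection{The KL Guarantee for Both Stopping Rules}

\begin{theorem}[KL rate for both samplers]\label{thm:main}
Let Assumption~\ref{ass:density} hold with any $\beta>0$. Take $K\asymp n^{D/(D+2\beta)}$, $C_->2\beta/(Dr)$, and $C_+>2\beta/D$, and train and sample on the grid \eqref{eq:grid}. Then
\[
 N=O\bigl(n^{\frac{2\beta}{D+2\beta}}\log n\bigr).
\]
For all large $n$, with probability at least $1-2\exp\{-n^{D/(D+2\beta)}\log^{2m-1}n\}$ over the training sample,
\[
 \max_{u\in\{T-t_1,T\}}\E_{\my}\KL\bigl(q_0(\cdot\mid\my)\,\big\|\,\widehat p_u(\cdot\mid\my)\bigr)
 \le Cn^{-\frac{2\beta}{D+2\beta}}\log^{2m+1}n.
\]
The logarithmic exponent equals $\max\{19,\beta+2\}$.
\end{theorem}

\paragraph{Proof Idea.}
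The grid lies in the approximation window, so Theorem~\ref{thm:score} can be inserted into Proposition~\ref{prop:sampling}. See Appendix~\ref{app:main}.

\begin{remark}[Comparison with the original statement]
Theorem~8 of \citet{zhu} has the same conclusions, with failure probability $4\exp\{-cn^{D/(D+2\beta)}\log^{2m-3}n\}+CnK^{-M}$ for each fixed $M>0$. Theorem~\ref{thm:main} implies it, with $c=1$ and for all $M$ at once. The TV rate $n^{-\beta/(D+2\beta)}\log^{m+1/2}n$ noted there follows from the inequalities of Pinsker and Jensen.
\end{remark}

\section{Discussion}

The simplification comes from two choices of comparison object. The sampler is compared with a forward chain that has law $q_0$ exactly where the sampler stops, so there is no smoothing to undo. The fitted network is compared with another network, so there is no unbounded loss to truncate.

Some intermediate results of \citet{zhu} contain information that the main theorem does not use and that we do not reprove. These include KL comparisons without H\"older smoothness and an explicit factor $d_x^2$ in the discretization error. Our Proposition~\ref{prop:sampling} also has one more logarithm than its counterpart, which is absorbed by the statistical term. Tracking the dimension in Lemma~\ref{lem:shift} would be a natural next step.

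\subsection*{AI Use Statement}

An AI system developed the arguments and wrote this manuscript. The proofs have not been independently refereed or formally verified.

\begin{thebibliography}{99}
\small

\bibitem[Aghapour and Bayraktar(2026)]{aghapour}
Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in KL and TV. arXiv:2605.07969.

\bibitem[Altschuler and Chewi(2023)]{altschuler}
Altschuler, J.~M. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

\bibitem[Barron(1991)]{barron}
Barron, A.~R. (1991). Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer.

\bibitem[Benton et~al.(2024)]{benton}
Benton, J., De~Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In \emph{International Conference on Learning Representations}.

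\bibitem[Chen et~al.(2023)]{chen}
Chen, H., Lee, H., and Lu, J. (2023). Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. In \emph{International Conference on Machine Learning}.

\bibitem[Conforti et~al.(2025)]{conforti}
Conforti, G., Durmus, A., and Gentiloni~Silveri, M. (2025). KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM Journal on Mathematics of Data Science}, 7(1).

\bibitem[Fu et~al.(2024)]{fu}
Fu, H., Yang, Z., Wang, M., and Chen, M. (2024). Unveil conditional diffusion models with classifier-free guidance: A sharp statistical theory. arXiv:2403.11968.

\bibitem[Gao and Jiao(2026)]{gao}
Gao, Y. and Jiao, Y. (2026). Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.

\bibitem[Ho et~al.(2020)]{ho}
Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. In \emph{Advances in Neural Information Processing Systems}.

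\bibitem[Huang et~al.(2026)]{huang}
Huang, J., Jiang, Y., and Wu, C. (2026). From score learning to discretized sampling: An end-to-end generalization analysis of diffusion models. arXiv:2607.23226.

\bibitem[Oko et~al.(2023)]{oko}
Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. In \emph{International Conference on Machine Learning}.

\bibitem[Reeves and Pfister(2025)]{reeves}
Reeves, G. and Pfister, H.~D. (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.

\bibitem[Schmidt-Hieber(2020)]{schmidt}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48(4):1875--1897.

\bibitem[Sohl-Dickstein et~al.(2015)]{sohl}
Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., and Ganguli, S. (2015). Deep unsupervised learning using nonequilibrium thermodynamics. In \emph{International Conference on Machine Learning}.

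\bibitem[Stam(1959)]{stam}
Stam, A.~J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2(2):101--112.

\bibitem[St\'ephanovitch et~al.(2025)]{stephanovitch}
St\'ephanovitch, A., Aamari, E., and Levrard, C. (2025). Generalization bounds for score-based generative models: A synthetic proof. arXiv:2507.04794.

\bibitem[Tang et~al.(2024)]{tang}
Tang, R., Lin, L., and Yang, Y. (2024). Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124.

\bibitem[Tian and Shen(2026)]{tian}
Tian, X. and Shen, X. (2026). Enhancing accuracy in generative models via knowledge transfer. \emph{Journal of Machine Learning Research}, 27(79):1--58.

\bibitem[Villani(2000)]{villani}
Villani, C. (2000). A short proof of the ``concavity of entropy power''. \emph{IEEE Transactions on Information Theory}, 46(4):1695--1696.

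\bibitem[Vincent(2011)]{vincent}
Vincent, P. (2011). A connection between score matching and denoising autoencoders. \emph{Neural Computation}, 23(7):1661--1674.

\bibitem[Yakovlev and Puchkin(2025)]{yakovlev}
Yakovlev, K. and Puchkin, N. (2025). Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662.

\bibitem[Zhu(2026)]{zhu}
Zhu, Q. (2026). Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851.

\end{thebibliography}

\clearpage
\begin{center}
{\huge\bfseries Appendix\par}
\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

\begin{proof}
Write $\cR(\ms):=\rho^2(\ms,\ms^0)$. The sum in \eqref{eq:grid-sum} is $O(\log n)$, and $K^{-2\beta/D}\asymp K/n\asymp\epsilon_n$. Hence Lemma~\ref{lem:approx} gives $\cR(\widetilde\ms)\lesssim\epsilon_n\log^{\beta+2}n$.

\medskip
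\textit{Step 1: one network.}
By the bound on $M_t$ and \eqref{eq:grid-sum}, there is $V\asymp\log^2n$ such that $0\le\ell(z;\ms)\le V$ for every $z$ and every $\ms\in\cF$. Define
\[
 \|\ms-\ms'\|_z^2:=\sum_{k=1}^Nh_k\,\E_{\mZ}
 \|(\ms_{t_k}-\ms'_{t_k})(e^{-t_k}\mx_0+\sigma_{t_k}\mZ,\my)\|^2,
\]
whose mean over $z$ is $\rho^2(\ms,\ms')$. Since $\sqrt\ell$ is an $L^2$ norm, the triangle inequality gives
\begin{equation}
 |\ell(z;\ms)-\ell(z;\ms')|\le2\sqrt V\,\|\ms-\ms'\|_z,\qquad\ms,\ms'\in\cF.
 \label{eq:lipschitz}
\end{equation}
Fix $\ms\in\cF$ and set $G:=\ell(z;\ms)-\ell(z;\widetilde\ms)$. By \eqref{eq:denoising} and \eqref{eq:lipschitz},
\[
 |G|\le V,\qquad\E G=\cR(\ms)-\cR(\widetilde\ms),\qquad
 \E G^2\le8V\{\cR(\ms)+\cR(\widetilde\ms)\}.
\]
Take $\lambda:=1/(16V)$. The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, yields
\[
 \E e^{-\lambda G}\le\exp\bigl\{-\tfrac\lambda2\bigl(\cR(\ms)-3\cR(\widetilde\ms)\bigr)\bigr\}.
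\]
By independence and Markov's inequality, for each $u>0$ we have, with probability at least $1-e^{-u}$,
\begin{equation}
 \cR(\ms)\le3\cR(\widetilde\ms)+2\{\Ln(\ms)-\Ln(\widetilde\ms)\}+\frac{32Vu}n.
 \label{eq:one-network}
\end{equation}

\textit{Step 2: a finite net.}
For this count we may assume $\kappa\ge1$ and $W>D$. After padding with zeros, each network is described by a vector $\theta$ of $P\le LW(W+1)$ parameters. Put $\Lambda:=\kappa(W+1)$. On the input $\mw=(\mx,\my,t)$, the outputs of layer $l$ are bounded by $\Lambda^l(1+\|\mw\|_\infty)$. If two parameter vectors differ by at most $\eta$ in each entry, the largest difference $e_l$ between their layer-$l$ outputs therefore satisfies
\[
 e_l\le\Lambda e_{l-1}+\eta\Lambda^l(1+\|\mw\|_\infty),\qquad e_0=0.
\]
Thus $e_L\le\eta L\Lambda^L(1+\|\mw\|_\infty)$.

Take $\eta:=(n^2L\Lambda^L)^{-1}$. Group the members of $\cF$ by the integer vector $(\lfloor\theta_i/\eta\rfloor)_{i\le P}$, and let $\cF_0\subset\cF$ contain one member of each group. These integer vectors have at most $S$ nonzero entries, so \eqref{eq:class} gives
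\[
 \log|\cF_0|\le S\log\{P(2\kappa/\eta+2)\}\lesssim S(L\log\Lambda+\log n)\lesssim K\log^{17}K.
\]
Since $T\lesssim\log n$, each $\ms\in\cF$ and its representative $\ms'\in\cF_0$ satisfy, for large $n$ and all $z$,
\begin{equation}
 \|\ms-\ms'\|_z\le Cn^{-2}(1+T)^{3/2}(1+\|\mx_0\|)\le\frac{1+\|\mx_0\|}n.
 \label{eq:net}
\end{equation}

\textit{Step 3: the minimizer.}
Let $u_n:=n\epsilon_n\log^{2m-1}n$, which is at most $n$ for large $n$. With probability at least $1-e^{-u_n}$, inequality \eqref{eq:one-network} holds for all members of $\cF_0$ with $u=u_n+\log|\cF_0|$. Here $u\lesssim u_n$, because $2m-1\ge17$. Also $\E e^{\|\mx_0\|}\le C$, so Markov's inequality gives $n^{-1}\sum_i\|\mx_0^i\|\le C$ with probability at least $1-e^{-n}$.

Suppose both events occur, and let $\ms'$ be the representative of $\widehat\ms$. Minimality of $\widehat\ms$, \eqref{eq:lipschitz}, and \eqref{eq:net} give
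\[
 \Ln(\ms')-\Ln(\widetilde\ms)\le\Ln(\ms')-\Ln(\widehat\ms)\le C\sqrt V/n,
 \qquad\rho(\widehat\ms,\ms')\le C/n.
\]
Consequently,
\[
 \cR(\widehat\ms)\le2\cR(\ms')+\frac C{n^2}
 \lesssim\cR(\widetilde\ms)+\frac{Vu_n}n
 \lesssim\epsilon_n\log^{2m+1}n.
\]
The failure probability is at most $2e^{-u_n}$, as claimed.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:regularity}--\ref{lem:shift}, Proposition~\ref{prop:sampling}, and Theorem~\ref{thm:main}}

Until the last subsection, the score estimate is fixed. We also fix $\my$ and omit it, except when averaging over it.

\subsection{Proof of Lemma~\ref{lem:regularity}}\label{app:regularity}

\begin{proof}
\textit{Step 1: the density.}
Set $v_0:=1/C_2$ and
\[
 v_t:=e^{-2t}v_0+\sigma_t^2,\qquad b_t:=e^{-t}v_0/v_t,\qquad\nu_t:=\sigma_t\sqrt{v_0/v_t}.
\]
Uniformly in $t\ge0$, we have $v_t\asymp1$, $b_t\lesssim1$, and $\nu_t\asymp\sigma_t$. If $\mx_0$ had law $\cN(0,v_0\mI)$, then $\mx_t$ would have law $\cN(0,v_t\mI)$, and $\mx_0$ given $\mx_t=\mx$ would have law $\cN(b_t\mx,\nu_t^2\mI)$. Weighting this Gaussian model by $f(\mx_0)$ gives
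\begin{equation}
 q_t(\mx)=(v_0/v_t)^{d_x/2}e^{-\|\mx\|^2/(2v_t)}F_t(\mx),\qquad
 F_t(\mx):=\E f(b_t\mx+\nu_t\mZ)\in[C_1,B].
 \label{eq:factor}
\end{equation}
This proves \eqref{eq:reg-density}, since $t\mapsto1/v_t$ is Lipschitz. It also shows that $q_t(\mx)$ is continuous in $t\ge0$ and that $|\log q_t(\mx)|\lesssim1+\|\mx\|^2$. By dominated convergence, $\Phi$ is continuous on $[0,\infty)$.

\medskip
\textit{Step 2: the score.}
For $t>0$, differentiation of the Gaussian kernel gives
\[
 \nabla^iF_t(\mx)=(-b_t/\nu_t)^i\int f(b_t\mx+\nu_t\mw)\,\nabla^i\varphi(\mw)\dd\mw.
\]
Polynomials of degree less than $i$ integrate to zero against $\nabla^i\varphi$, so they may be subtracted from $f$. For $i=1$, subtract $f(b_t\mx)$, which leaves a remainder of size at most $C\|\nu_t\mw\|^{\min\{r,1\}}$. For $i=2,3$, subtract also the linear Taylor term if $\beta>1$; the remainder is then at most $C\|\nu_t\mw\|^r$. As $\min\{r,1\}\ge r/2$ and $\sigma_t\le1$, we obtain
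\[
 \|\nabla F_t\|\lesssim\sigma_t^{r/2-1},\qquad
 \|\nabla^2F_t\|\lesssim\sigma_t^{r-2},\qquad
 \|\nabla^3F_t\|\lesssim\sigma_t^{r-3}.
\]
The derivatives of $\log F_t$ obey the same three bounds. Indeed, $F_t\ge C_1$, and the additional chain-rule terms have size $\|\nabla F_t\|^2\lesssim\sigma_t^{r-2}$ at order two and $\|\nabla F_t\|\|\nabla^2F_t\|+\|\nabla F_t\|^3\lesssim\sigma_t^{3r/2-3}$ at order three. Writing $q:=q_t$ and $\ms:=\ms^0_t=-\mx/v_t+\nabla\log F_t$, we conclude that
\begin{equation}
 \|\ms\|\lesssim(1+\|\mx\|)\sigma_t^{r/2-1},\qquad
 \|\nabla\ms\|\lesssim\sigma_t^{r-2},\qquad
 \|\nabla^2\ms\|\lesssim\sigma_t^{r-3}.
 \label{eq:space}
\end{equation}
The Fokker--Planck equation of \eqref{eq:forward} is $\partial_tq=\nabla\cdot\{q(\ms+\mx)\}$. Dividing by $q$ and taking the gradient gives
\begin{equation}
 \partial_t\ms=\Delta\ms+(\nabla\ms)(2\ms+\mx)+\ms.
 \label{eq:score-pde}
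\end{equation}
Now \eqref{eq:reg-score} follows from \eqref{eq:space} and $0<r\le2$.

\medskip
\textit{Step 3: the entropy.}
Locally uniformly in $t>0$, every integrand below is bounded by a polynomial times $e^{-c\|\mx\|^2}$. We may therefore differentiate under the integral and integrate by parts, and the resulting integrals are continuous in $t$. First,
\[
 \Phi'=-\int q\,\langle\ms+\mx,\ms\rangle=d_x-\int q\,\|\ms\|^2.
\]
Next, by \eqref{eq:score-pde} and the symmetry of $\nabla\ms$,
\[
 \begin{aligned}
 \Phi''&=-2\int q\,\langle\ms,\partial_t\ms-(\nabla\ms)(\ms+\mx)\rangle\\
 &=-2\int q\,\langle\ms,\Delta\ms+(\nabla\ms)\ms+\ms\rangle
 =2\int q\,\bigl(\|\nabla\ms\|^2-\|\ms\|^2\bigr).
 \end{aligned}
\]
The last equality integrates the Laplacian by parts, using $\nabla q=q\ms$. Together with \eqref{eq:space}, this proves \eqref{eq:reg-entropy}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kl}}

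\begin{proof}
Compare the joint law of $(\mx_{\tau_j},\ldots,\mx_{\tau_N})$ with that of $(\widehat\mx_j,\ldots,\widehat\mx_N)$. Their first marginals are $q_0$ and $p$. The former has density $q_0$ times the forward transition densities $P_k$, and the latter has density $\varphi$ times the sampler's transition densities $Q_k$. Passing to a marginal cannot increase KL divergence, so
\begin{equation}
 \KL(q_0\|p)\le\KL(q_{\tau_N}\|\varphi)+\sum_{k>j}\Gamma_k,\qquad
 \Gamma_k:=\Phi(\tau_{k-1})-\Phi(\tau_k)
 +\E\log\frac{P_k(\mx_{\tau_k}\mid\mx_{\tau_{k-1}})}{Q_k(\mx_{\tau_{k-1}}\mid\mx_{\tau_k})}.
 \label{eq:path}
\end{equation}
Here we have written $\Phi(0)-\Phi(\tau_N)$ as a telescoping sum. For $\tau=\tau_N\ge1$, convexity of KL divergence bounds the first term by
\[
 \E\KL\bigl(\cN(e^{-\tau}\mx_0,\sigma_\tau^2\mI)\,\big\|\,\varphi\bigr)
 =\tfrac12e^{-2\tau}\E\|\mx_0\|^2+\tfrac{d_x}2(\sigma_\tau^2-1-\log\sigma_\tau^2)
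 \lesssim e^{-2\tau}.
\]

Fix $k$ and abbreviate $h:=h_k$, $\mg:=\mg_k(\mx_{\tau_k})$, and $\ms:=\ms^0_{\tau_k}(\mx_{\tau_k})$. Write $\mx_{\tau_k}=e^{-h}\mx_{\tau_{k-1}}+\sigma_h\mZ$. The update \eqref{eq:sampler} has noise scale $e^h\sigma_h$, and it maps $\mx_{\tau_k}$ back to $\mx_{\tau_{k-1}}$ exactly when $\boldsymbol\xi_k=-(\mZ+a\mg)$, where
\[
 a:=2(1-e^{-h})/\sigma_h,\qquad a^2/2=2\tanh(h/2)\le h.
\]
The log-ratio in \eqref{eq:path} is therefore
\[
 \log\frac{\sigma_h^{-d_x}\varphi(\mZ)}{(e^h\sigma_h)^{-d_x}\varphi(\mZ+a\mg)}
 =d_xh+a\langle\mZ,\mg\rangle+\frac{a^2}2\|\mg\|^2.
\]
Take expectations using \eqref{eq:tweedie}, and substitute $d_x=\Phi'(\tau_k)+\E\|\ms\|^2$ from \eqref{eq:reg-entropy}. This gives
\begin{equation}
 \Gamma_k\le\bigl[\Phi(\tau_{k-1})-\Phi(\tau_k)+h\Phi'(\tau_k)\bigr]
 +\E\bigl[h\|\ms\|^2-2(1-e^{-h})\langle\ms,\mg\rangle+h\|\mg\|^2\bigr].
 \label{eq:step}
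\end{equation}

Let $I_k:=\int_{\tau_{k-1}}^{\tau_k}(t-\tau_{k-1})\sigma_t^{2r-4}\dd t$. By Taylor's formula with integral remainder and \eqref{eq:reg-entropy}, the first bracket in \eqref{eq:step} is at most $CI_k$. This remains true for $\tau_{k-1}=0$: let the left endpoint decrease to zero and use continuity of $\Phi$. Since $0\le h-1+e^{-h}\le h^2/2$ and $h\le1$, the second bracket equals
\[
 (1-e^{-h})\|\mg-\ms\|^2+(h-1+e^{-h})(\|\ms\|^2+\|\mg\|^2)
 \le2h\|\mg-\ms\|^2+2h^2\|\ms\|^2.
\]
Finally, \eqref{eq:reg-density} and \eqref{eq:reg-score} give $h^2\E\|\ms\|^2\lesssim h^2\sigma_{\tau_k}^{r-2}\le h^2\sigma_{\tau_k}^{2r-4}\le2I_k$, because $\sigma_t^{2r-4}$ is nonincreasing. Thus $\Gamma_k\le2h\E\|\mg-\ms\|^2+CI_k$, and the lemma follows from \eqref{eq:path}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

\begin{proof}
By \eqref{eq:reg-density}, each moment of $q_t$ is bounded uniformly in $t$. We first change the score. Since $\sigma_{t+u}^{r-3}\le\sigma_t^{-1}\sigma_u^{r-2}$, the bound \eqref{eq:reg-score} gives
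\[
 \|\ms^0_{t+\delta}(\mx)-\ms^0_t(\mx)\|
 \lesssim\frac{1+\|\mx\|}{\sigma_t}\int_0^\delta u^{r/2-1}\dd u
 \lesssim\frac{(1+\|\mx\|)\,\delta^{r/2}}{\sigma_t}.
\]
Hence $\E_{q_t}\|\mg-\ms^0_t\|^2\lesssim\E_{q_t}\psi+\delta^r/\sigma_t^2$, where $\psi:=\|\mg-\ms^0_{t+\delta}\|^2$.

We then change the measure. Where $\delta\|\mx\|^2\le1$, we have $q_t\le Cq_{t+\delta}$ by \eqref{eq:reg-density}. Elsewhere, $\delta^2\|\mx\|^4>1$. Therefore, for all $\mx$,
\[
 q_t(\mx)\le Cq_{t+\delta}(\mx)+\delta^2\|\mx\|^4q_t(\mx).
\]
By \eqref{eq:reg-score}, $\psi(\mx)\lesssim M_*^2(1+\|\mx\|)^2/\sigma_t^2$. Integration gives $\E_{q_t}\psi\lesssim\E_{q_{t+\delta}}\psi+M_*^2\delta^2/\sigma_t^2$, and $\delta^2\le\delta^r$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sampling}}\label{app:sampling}

\begin{proof}
Take $n$ so large that $c_n,t_1<1/2$ and $T\ge2$. The rule \eqref{eq:grid} then gives
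\begin{equation}
 h_2\ge c_nt_1,\qquad h_k\le2c_n\min\{t_{k-1},1\}\quad(k\ge2).
 \label{eq:steps}
\end{equation}
Apply Lemma~\ref{lem:kl} with $\tau_k:=t_k-t_j$ and $\mg_k:=\widehat\ms_{t_k}(\cdot,\my)$. Translation leaves the steps $h_k$ unchanged, so $p=\widehat p_{T-t_j}$. The initialization term is $O(\epsilon_n^2)$.

For the score term, use Lemma~\ref{lem:shift} with $t=\tau_k$, $\delta=t_j$, and $M_*\asymp\sqrt{\log n}$. Its hypothesis holds because $\sigma_{t_k}\ge\sigma_{\tau_k}$, and we have $\delta^r\le\epsilon_n$. Summing over $k$ and averaging over $\my$ bounds the score term by
\[
 C\rho^2(\widehat\ms,\ms^0)+C\epsilon_n\log n\sum_{k>j}\frac{h_k}{\sigma_{\tau_k}^2}.
\]
The first positive point of the translated grid lies in $[c_nt_1,1]$. By \eqref{eq:grid-sum} for that grid, the last sum is $O(\log n)$.

For the discretization term, let $t\in(\tau_{k-1},\tau_k]$. If $t\le t_1$, use $t-\tau_{k-1}\le t$. If $t>t_1$, then $k\ge2$ and $t_{k-1}\le t+t_1\le2t$, so \eqref{eq:steps} gives $t-\tau_{k-1}\le h_k\lesssim c_n\sigma_t^2$. Up to a constant, the term is thus at most
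\[
 \int_0^{t_1}t^{r-1}\dd t+c_n\int_0^T\sigma_t^{2r-2}\dd t
 \lesssim t_1^r+c_nT\lesssim\epsilon_n\log n.
\]
Both integrals converge at zero because $r>0$. Adding the three terms proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Each geometric step in \eqref{eq:grid} multiplies the time by at least $e^{c_n}$ and ends below one. Each linear step, except possibly the last, adds $c_n$. Hence
\[
 N\le2+c_n^{-1}\{\log(1/t_1)+T\}\lesssim\epsilon_n^{-1}\log n.
\]
Next, $t_1\asymp K^{-2\beta/(Dr)}$ and $T=(2\beta/D)\log K+O(1)$. The conditions on $C_-$ and $C_+$ therefore place $t_1,\ldots,t_N$ in the approximation window for large $n$. By \eqref{eq:class}, Proposition~\ref{prop:sampling} applies to every member of $\cF$, and in particular to $\widehat\ms$. On the event of Theorem~\ref{thm:score}, it bounds both averaged divergences by
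\[
 C\epsilon_n\log^{2m+1}n+C\epsilon_n\log^2n\lesssim\epsilon_n\log^{2m+1}n.\qedhere
\]
\end{proof}

\end{document}
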